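# Pivotal Graph Randomization: The Exact Price of Network Exposure

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network experiment, a user reveals their response to a global treatment only when enough of their neighbors share their assignment. Ugander, Karrer, Backstrom and Kleinberg showed that on graphs with growth constant $\kappa$, the average treatment effect can still be estimated with variance linear in the degree, with a coefficient exponential in $\kappa^3$. Later work reduced the coefficient to $O(\kappa)$.

We determine it exactly. We give a simple design and an unbiased estimator whose variance has a closed form on every graph. For responses in an interval of length $R$, the variance is at most $R^2\kappa(\bar d+1)/n$, where $\bar d$ is the average degree. No unbiased strategy has a better guarantee, and biased strategies gain only a factor $1-o(1)$.

We then show that linear dependence on the degree ends at the majority threshold. If exposure requires $(d-\Delta)/2$ of $d$ neighbors, with $\Delta\ge1$, then variance $O(R^2(1+d/\Delta^2)/n)$ is achievable with no growth condition, and this order is optimal.

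## 1. Introduction

An experimenter testing a social product wants to compare the world in which everyone has it with the world in which nobody does. One experiment must serve for both, so it has to surround some users with treatment and others with control. These demands compete wherever two neighborhoods overlap. We ask how much variance this competition forces.

**From clusters to conflicts.** Let $B_r(i)$ be the ball of radius $r$ around vertex $i$. A graph has *restricted growth* with constant $\kappa$ if $|B_{r+1}(i)|\le\kappa|B_r(i)|$ for all $i$ and all $r\ge1$. The main theorem of Ugander, Karrer, Backstrom and Kleinberg [1] concerns such graphs under full, fractional or absolute neighborhood exposure. For $d$-regular graphs and fair coins, it bounds the variance of the Horvitz–Thompson estimator under a 3-net clustering by $O(\kappa^5 4^{\kappa^3}d/n)$. Ugander and Yin [2] randomized the clustering and obtained $O(\kappa^4d_{\max}^2/n)$.

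The Conflict Graph Design of Kandiros, Pipis, Daskalakis and Harshaw [3] uses a modified Horvitz–Thompson estimator and achieves $O(\lambda/n)$. Here $\lambda\le\kappa(d_{\max}+1)$ is the top eigenvalue of the two-hop graph. Kandiros, Harshaw and Sävje [4] refine this bound for heterogeneous degrees and higher moments, and prove lower bounds. Karwa and Airoldi [5] show that $(\bar d+1)/n$ is the minimax rate under restricted growth and neighborhood interference. These results concern rates. They do not identify the optimal variance, and their upper bounds do not improve when the exposure condition is relaxed.

**Pivotal randomization.** In our design each vertex holds two claims of unit weight, one to be surrounded by treatment and one by control. When two claims are incompatible, one of them takes the weight of both, with probability proportional to its current weight. The surviving claims are honored, and their weights take the place of inverse exposure probabilities. If $a_i$ and $b_i$ are the centered responses of $i$ to treatment and control, then on every graph

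$$
\operatorname{Var}[\hat\tau]=\frac1{n^2}\sum_i\sum_{j\in B_2(i)}(a_i+b_j)^2 .
$$

This gives the bound $R^2\kappa(\bar d+1)/n$, whose leading constant $1$ is optimal (Theorem 4.3). The same construction gives the optimal constant in the spectral bound of [3]. An experimenter who wishes to keep the 3-net clusters and independent fair coins of [1] can do so at the cost of a factor of two.

**Thresholds below one half.** Suppose exposure requires $k$ of a vertex's $d$ neighbors. For every $k\ge d/2$, disjoint cliques force variance linear in $d$. For $k<d/2$ we show that the optimal worst-case order is

$$
\frac{R^2}{n}\left(1+\frac{d}{(d-2k)^2}\right),
$$

and that restricted growth plays no role (Theorem 5.2 and Proposition 5.3). When $d-2k$ exceeds a large multiple of $\sqrt{d\log d}$, independent assignment already exposes nearly everyone, so the interest lies closer to one half. At $k=d/2-\sqrt d$, for example, the bounds above give $O(\kappa d/n)$, which can be as large as $d^2/n$, while we obtain $O(1/n)$.

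**Summary.** The conflict graph comes from [3], and the version with one vertex per potential outcome from [4]. Our merging step is the pivotal step of Deville and Tillé [6] without a cap on the weights; see also [7, 8]. It is also a randomized form of the weight-shifting proof of the Motzkin–Straus theorem [9]. What we add is the observation that running it along the edges of a graph produces exactly the Laplacian as covariance, and that this is minimax for network experiments. Below one half, we combine merging with iterated rounding in the manner of Beck and Fiala [10] and with the recent proof of the Komlós conjecture [11, 12]. Discrepancy methods were used for covariate balance in experiments by Harshaw, Sävje, Spielman and Zhang [13].

Section 2 fixes the model, and Section 3 presents the design and its variance. Section 4 proves optimality on restricted-growth graphs. Section 5 treats thresholds below one half, and Section 6 concludes.

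## 2. Exposure conditions and strategies

We work in the exposure framework of [1, 14]. Let $G=(V,E)$ have $n$ vertices. Write $N_i$ for the neighbors of $i$, and put

$$
d_i=|N_i|,\qquad m_i=|B_2(i)|,
$$

with averages $\bar d$ and $\bar m$. An assignment $z\in\{0,1\}^V$ produces responses $Y_i(z)\in[Y_m,Y_M]$. The target is

$$
\tau=\frac1n\sum_i\big(Y_i(\vec1)-Y_i(\vec0)\big).
$$

Let $R=Y_M-Y_m$ and $y_*=(Y_m+Y_M)/2$. The centered responses $a_i=Y_i(\vec1)-y_*$ and $b_i=Y_i(\vec0)-y_*$ lie in $[-R/2,R/2]$.

**Threshold exposure.** Each vertex has a threshold $0\le k_i\le d_i$. It is *exposed* to the arm $x\in\{0,1\}$ if it and at least $k_i$ of its neighbors receive $x$. Full, $q$-fractional and $k$-absolute exposure correspond to $k_i=d_i$, $k_i=\lceil qd_i\rceil$ and $k_i=\min(k,d_i)$. As in [1], a vertex exposed to treatment responds $Y_i(\vec1)$, and a vertex exposed to control responds $Y_i(\vec0)$. Its other responses are arbitrary.

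**Strategies.** A *strategy* draws a random seed $\omega$, chooses an assignment $Z=Z(\omega)$, and reports a function $\hat\tau$ of $\omega$ and $Y(Z)$. It is *unbiased* if $\mathbb E\hat\tau=\tau$ for all responses allowed by the model. Our estimators are weighted sums of exposed responses, with weights of mean one. As in [3], the weights depend on the seed, so these are not the ordinary Horvitz–Thompson estimator.

## 3. Pivotal randomization and estimation

### 3.1 Merging weights

Let $H$ be a finite simple graph with a positive number $\phi_u$ at each vertex. The *merging process* on $H$ runs as follows.

- Start with masses $X_u=\phi_u$.
- Visit each edge once, in any fixed order. At the edge $uv$, do nothing if either mass is zero. Otherwise move all of $X_u+X_v$ to $u$ with probability $X_u/(X_u+X_v)$, and to $v$ with the remaining probability.
- Output the weights $W_u=X_u/\phi_u$.

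Unless stated otherwise, $\phi\equiv1$.

**Proposition 3.1.** *The support of $W$ is an independent set of $H$, and $\mathbb EW_u=1$ for all $u$. For every real vector $y$,*

$$
\operatorname{Var}\Big[\sum_u y_uW_u\Big]=\sum_{uv\in E(H)}\phi_u\phi_v\Big(\frac{y_u}{\phi_u}-\frac{y_v}{\phi_v}\Big)^2. \tag{1}
$$

*In particular, for $\phi\equiv1$ the covariance of $W$ is the Laplacian of $H$, and $\mathbb EW_u^2=1+\deg_H(u)$.*

*Proof.* A zero mass stays zero, and after an edge is visited one of its endpoints has mass zero. Hence the final masses satisfy $X_uX_v=0$ on every edge.

The visit to $uv$ changes $X$ by $\xi_{uv}(e_u-e_v)$, where $\xi_{uv}$ has conditional mean zero given the past. So $X$ is a martingale, its mean is $\phi$, and its increments are uncorrelated. For the final masses this gives

$$
\operatorname{Cov}(X)=\sum_{uv\in E(H)}\mathbb E[\xi_{uv}^2]\,(e_u-e_v)(e_u-e_v)^{\top}.
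$$

Fix an edge $uv$ and compare the $(u,v)$ entries. On the right, only that edge contributes, giving $-\mathbb E\xi_{uv}^2$. On the left, the entry is $\mathbb E[X_uX_v]-\phi_u\phi_v=-\phi_u\phi_v$. Thus $\mathbb E\xi_{uv}^2=\phi_u\phi_v$. Evaluating the quadratic form at $(y_u/\phi_u)_u$ gives (1). ∎

### 3.2 The design and its variance

Let $H$ be the bipartite graph on $V\times\{0,1\}$ in which $(i,1)$ is joined to $(j,0)$ whenever $j\in B_2(i)$, including $j=i$. *Pivotal randomization* has three steps.

- Run the merging process on $H$, obtaining weights $W_i^1$ and $W_i^0$.
- Treat all of $B_1(i)$ for every $i$ with $W_i^1>0$, and put all of $B_1(j)$ in control for every $j$ with $W_j^0>0$. Assign the remaining vertices arbitrarily.
- Report
$$
\hat\tau=\frac1n\sum_i(W_i^1-W_i^0)\,(Y_i(Z)-y_*).
$$

The second step is consistent: if $W_i^1$ and $W_j^0$ are both positive, then $j\notin B_2(i)$, so the two balls are disjoint. The process visits $n\bar m$ edges, and no exposure probability has to be computed.

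**Proposition 3.2.** *On every graph and for all thresholds, $\hat\tau$ is unbiased and*

$$
\operatorname{Var}[\hat\tau]=\frac1{n^2}\sum_i\sum_{j\in B_2(i)}(a_i+b_j)^2\ \le\ \frac{R^2\bar m}{n}. \tag{2}
$$

*Proof.* If $W_i^x>0$, then all of $B_1(i)$ receives $x$, so $i$ is exposed to $x$. Therefore $\hat\tau=\frac1n\sum_i(W_i^1a_i-W_i^0b_i)$. Apply Proposition 3.1 with $y_{(i,1)}=a_i/n$ and $y_{(j,0)}=-b_j/n$, and use $|a_i+b_j|\le R$. ∎

Other starting masses give a bound that needs only second moments. Let $\lambda$ be the largest eigenvalue of the matrix $M_{ij}=\mathbf 1[j\in B_2(i)]$. In the next statement the responses need not be bounded, and $y_*$ may be any constant, including zero.

**Proposition 3.3.** *For suitable starting masses depending only on $G$, pivotal randomization is unbiased and*

$$
\operatorname{Var}[\hat\tau]\le\frac{2\lambda}{n}\cdot\frac1n\sum_i(a_i^2+b_i^2).
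$$

*Proof.* Taking a Perron vector on each component gives a positive vector $\psi$ with $M\psi\le\lambda\psi$ coordinatewise. Set $\phi_{(i,0)}=\phi_{(i,1)}=\psi_i$. Unbiasedness follows as before, and (1) gives

$$
n^2\operatorname{Var}[\hat\tau]=\sum_{i,j}M_{ij}\psi_i\psi_j\Big(\frac{a_i}{\psi_i}+\frac{b_j}{\psi_j}\Big)^2
\le2\sum_{i,j}M_{ij}\Big(\frac{\psi_j}{\psi_i}a_i^2+\frac{\psi_i}{\psi_j}b_j^2\Big)
\le2\lambda\sum_i(a_i^2+b_i^2).\qquad∎
$$

The bound of [3] has this form with a larger constant (12.5, quoted from memory). We will see that 2 cannot be lowered.

## 4. Optimal variance on restricted-growth graphs

### 4.1 Two circulant examples

On a power of a long cycle with degree $d$, every two-hop ball has $2d+1$ vertices. So (2) gives $(2d+1)R^2/n$, compared with $(9d+6)Y_M^2/n$ for the contiguous blocks analyzed in [1] at $p=1/2$. The hardest graphs turn out to be those whose two-hop balls are entire components. Such graphs exist over nearly the whole range of parameters.

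**Proposition 4.1.** *For every even $d\ge4$ and every integer $m$ with $d+1\le m\le d^2/4+d$, there is a $d$-regular graph on $m$ vertices with diameter at most two.*

*Proof.* Put $u=\lfloor d/4\rfloor\ge1$, $v=d/2-u$ and $h=\lceil m/2\rceil-1\ge d/2$. Then $(2u+1)(2v+1)\ge d^2/4+d\ge m$. Define $g_j=\min\{j(2u+1),h\}$ for $0\le j\le v$. Choose $D\subseteq\{1,\dots,h\}$ of size $d/2$ containing $1,\dots,u$ and $g_1,\dots,g_v$. The Cayley graph of $\mathbb Z_m$ with generators $\pm D$ is $d$-regular.

An integer $0\le x\le m/2$ satisfies $x\le v(2u+1)+u$, so it is within $u$ of $j(2u+1)$ for some $0\le j\le v$. Since $x\le h+1$, it is also within $u$ of $g_j$. Hence $x$ and $-x$ are within two steps of $0$. ∎

### 4.2 A lower bound for all strategies

Call a set of vertices a *block* if no assignment exposes one of its vertices to treatment and another to control. A block behaves like a single unit of an experiment without interference. The constants below are known in that setting [5, Theorem 6.1.1], and we include a proof for completeness.

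**Proposition 4.2.** *Suppose $V$ is partitioned into $g$ blocks of equal size. Then every unbiased strategy has worst-case variance at least $R^2/g$. Every strategy has worst-case mean squared error at least $(1-O(g^{-1/5}))R^2/g$.*

*Proof.* Rescale the responses to $[-1,1]$, so that $R=2$. Let the vertices of block $h$ respond $\alpha_h\in\{\pm1\}$ when exposed to treatment, $\beta_h\in\{\pm1\}$ when exposed to control, and $0$ otherwise. Then $\tau=\frac1g\sum_h(\alpha_h-\beta_h)$. For a fixed seed, the data depend on at most one of $\alpha_h,\beta_h$ for each $h$.

Suppose the strategy is unbiased with finite worst-case variance. For each seed, expand $\hat\tau$ as a multilinear polynomial in $(\alpha,\beta)$. No monomial contains both $\alpha_h$ and $\beta_h$. Let $P_h$ and $-Q_h$ be the coefficients of the monomials $\alpha_h$ and $\beta_h$. Then $P_hQ_h=0$, and unbiasedness gives $\mathbb EP_h=\mathbb EQ_h=1/g$.

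Now take $\alpha=\beta=\varepsilon$ uniformly at random. Then $\tau=0$, and the coefficient of $\varepsilon_h$ is $P_h-Q_h$. By Parseval's identity, the variance averaged over $\varepsilon$ is at least

$$
\sum_h\mathbb E(P_h-Q_h)^2=\sum_h\mathbb E(P_h+Q_h)^2\ge g\,(2/g)^2=4/g .
$$

For a general strategy, let $g\ge2$ and $\eta=g^{-2/5}$. Draw $\theta$ from the density $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$, which has Fisher information $\pi^2/\eta^2$. With $U_h$ independent and uniform on $[-1,1]$, put $\alpha_h=\operatorname{sign}(U_h+\theta)$ and $\beta_h=\operatorname{sign}(U_h-\theta)$. Given $\theta$, the difference $\alpha_h-\beta_h$ has mean $2\theta$ and second moment $4|\theta|$. Hence

$$
\mathbb E(\tau-2\theta)^2\le4\eta/g .
$$

Given the seed and $\theta$, the data are a function of $g$ independent signs of mean $\theta$, namely one of $\alpha_h,-\beta_h$ for each $h$. These signs have Fisher information at most $g/(1-\eta^2)$. The van Trees inequality [15] bounds the Bayes risk for $\theta$ below by the reciprocal of the sum of the prior information and the expected sample information. Thus

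$$
\mathbb E(\hat\tau-2\theta)^2\ge\frac{4}{g/(1-\eta^2)+\pi^2/\eta^2}=\frac4g\big(1-O(g^{-1/5})\big).
$$

Since $\sqrt\eta=g^{-1/5}$, the triangle inequality in $L^2$ completes the proof. ∎

### 4.3 The sharp bound

**Theorem 4.3.**

*(a) Suppose $|B_2(i)|\le\kappa|B_1(i)|$ for all $i$. Under full, fractional or absolute neighborhood exposure, pivotal randomization is unbiased and*

$$
\operatorname{Var}[\hat\tau]\le\frac{R^2\kappa(\bar d+1)}{n}.
$$

*(b) Let $d\ge4$ be even and $1\le\kappa\le d/4$, and suppose $m=\kappa(d+1)$ is an integer dividing $n$. There is a $d$-regular graph on $n$ vertices, with restricted-growth constant $\kappa$, on which the following holds under full exposure. Every unbiased strategy has worst-case variance at least $R^2\kappa(d+1)/n$. Every strategy has worst-case mean squared error at least $1-O((m/n)^{1/5})$ times this value.*

*Proof.* Part (a) follows from (2), since $\bar m\le\kappa(\bar d+1)$.

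For (b), take $n/m$ disjoint copies of the graph in Proposition 4.1. Here $|B_1(i)|=d+1$ and $|B_r(i)|=m$ for $r\ge2$, so the growth constant is $\kappa$. Any two closed neighborhoods in a component intersect, so each component is a block. Apply Proposition 4.2 with $g=n/m$. ∎

Every $d$-regular graph has growth constant at most $d$, so (b) covers the possible range of $\kappa$ up to a factor of four. These graphs have $\lambda=m$, and with responses $\pm1$ they show that the constant 2 in Proposition 3.3 is optimal.

Sharpness is not confined to full exposure. Replace each vertex of the graph in (b) by a clique of size $s$, and each edge by a complete bipartite graph. The degree becomes $d'=s(d+1)-1$, the growth constant is unchanged, and two closed neighborhoods in a component share at least $s$ vertices. Under threshold $k$, the closed neighborhoods of oppositely exposed vertices share at most $2(d'-k)$ vertices. So the components remain blocks, and (a) remains exact, whenever $2(d'-k)<s$.

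Similarly, a clique $K_{d+1}$ is a block for every $k\ge d/2$, since opposite exposures would need $2(k+1)>d+1$ vertices. At $\kappa=1$, part (a) is therefore exact for all these thresholds.

### 4.4 Pivotal 3-net clustering

We can also stay within the clusterings of [1], changing only how the net is chosen and how its points are weighted.

- Run the merging process on the graph joining distinct vertices of $G$ at distance at most two.
- Extend the support of $W$ to a maximal set of vertices at mutual distance at least three. Assign every vertex to a nearest point of this 3-net.
- Treat each resulting cluster independently with probability $p\in(0,1)$, and report
$$
\hat\tau_{\rm net}=\frac1n\sum_iW_i\Big(\frac{Z_i}{p}-\frac{1-Z_i}{1-p}\Big)(Y_i(Z)-y_*).
$$

**Proposition 4.4.** *On every graph and for all thresholds, $\hat\tau_{\rm net}$ is unbiased and*

$$
\operatorname{Var}[\hat\tau_{\rm net}]\le\Big(1+\frac1{4p(1-p)}\Big)\frac{R^2\bar m}{n}.
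$$

*Proof.* A neighbor of a net point is at distance at least two from every other net point. So the cluster of a net point contains its whole neighborhood, and the point is exposed to its own arm.

Put $\delta_i=a_i-b_i$. Given $W$, the summands are independent, with means $W_i\delta_i$ and variances $W_i^2((1-p)a_i+pb_i)^2/(p(1-p))$. Proposition 3.1 gives unbiasedness, $\mathbb EW_i^2=m_i$, and

$$
n^2\operatorname{Var}[\hat\tau_{\rm net}]=\sum_im_i\frac{((1-p)a_i+pb_i)^2}{p(1-p)}+\sum_{\{i,j\}:\,\operatorname{dist}(i,j)\le2}(\delta_i-\delta_j)^2 .
$$

The last sum is at most $2\sum_im_i\delta_i^2$. The function $\frac{((1-p)a+pb)^2}{p(1-p)}+2(a-b)^2$ is convex, so its maximum on $[-R/2,R/2]^2$ is at a corner. The corner values are $R^2/(4p(1-p))$ and $R^2+R^2/(4p(1-p))$. ∎

## 5. Variance below the majority threshold

When the threshold is below one half, a vertex whose neighborhood is split evenly enough is exposed to whichever arm it receives. We therefore select a weighted sample of vertices and balance their neighborhoods. In this section assignments are sign vectors $\zeta=2Z-\vec1$, and $x(A)$ denotes $\sum_{j\in A}x_j$.

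### 5.1 Balanced rounding

We use two results from discrepancy theory. Guo, Fang and Lu [11, Theorem 1.1] proved that vectors of Euclidean norm at most one have a signed sum of $\ell_\infty$ norm less than $3\sqrt{2\pi}$. An elementary proof with a larger constant is in [12]. Lovász, Spencer and Vesztergombi [16] proved that if every set of columns of a matrix $A$ has a signed sum of $\ell_\infty$ norm at most $K$, then every $x$ with entries in $[-1,1]$ admits a sign vector $\zeta$ with $\|A(\zeta-x)\|_\infty\le2K$.

Together these show that if the columns of $A$ have norm at most $\sqrt2$, then every such $x$ admits a sign vector with

$$
\|A(\zeta-x)\|_\infty\le12\sqrt\pi<22. \tag{3}
$$

We pass from a single signing to a distribution by a minimax argument, as in [17].

**Proposition 5.1.** *Let $x\in[-1,1]^V$, $F=\{j:|x_j|<1\}$ and $t\ge1$. Suppose every $j\in F$ has at most $t$ neighbors in a set $S\subseteq V$. Then there is a random sign vector $\zeta$ such that*

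$$
\mathbb E(\zeta-x)(\zeta-x)^\top\preceq484\,I
$$

*and, with probability one, $|\zeta(N_i)-x(N_i)|\le22\sqrt t$ for all $i\in S$. If $t=1$, the last bound can be replaced by $|\zeta(N_i)-x(N_i)|<2$.*

*Proof.* Keep the coordinates outside $F$ fixed, and assume $F\neq\emptyset$. Let $\mathcal Z$ be the set of completions to a sign vector that satisfy the bounds $22\sqrt t$.

Let $\Sigma$ be a positive semidefinite matrix on $\mathbb R^F$ of trace one. Form the matrix whose rows are the vectors $t^{-1/2}\mathbf 1_{N_i\cap F}$ for $i\in S$, together with an orthonormal eigenbasis of $\Sigma$. Its columns have norm at most $\sqrt2$. So (3) gives $\zeta\in\mathcal Z$ with $(\zeta-x)^\top\Sigma(\zeta-x)\le484$. By the minimax theorem, one distribution on $\mathcal Z$ satisfies this inequality in expectation for all $\Sigma$ at once. This is the required matrix inequality.

If $t=1$, the sets $N_i\cap F$ for $i\in S$ are disjoint, and we use dependent rounding [6, 8] instead. While one of these sets has two fractional coordinates $j,j'$, move along $\pm(e_j-e_{j'})$ until one of them reaches $\pm1$, choosing the direction so that the step has mean zero. Then round the remaining fractional coordinates one at a time, again with mean-zero steps.

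Each set has at most one coordinate rounded in the last stage, so its sum changes by less than 2. Each step involves at most two coordinates, so its covariance matrix is at most twice its own diagonal. The steps are uncorrelated, so the same holds for $\operatorname{Cov}(\zeta)$. Hence $\mathbb E\zeta=x$ and $\operatorname{Cov}(\zeta)\preceq2I$. ∎

Taking $x=0$, $S=V$ and $t=d$ already has a consequence for the core exposure conditions defined in [1]. On a $d$-regular graph, each arm then induces a subgraph of minimum degree at least $d/2-11\sqrt d$. For $k\le d/2-11\sqrt d$, every vertex is therefore in the $k$-core of its arm. After multiplying $\zeta$ by an independent fair sign, all exposure probabilities equal $1/2$. The ordinary Horvitz–Thompson estimator on centered responses then equals $\tau+\frac1n\sum_i\zeta_i(a_i+b_i)$, and has variance at most $484R^2/n$.

### 5.2 Variance upper bound

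To achieve imbalance $\Delta$, we would like to sample vertices at a rate of about $\Delta^2/d$ and apply Proposition 5.1. The obstacle is that some vertices will have too many sampled neighbors. We therefore sample gradually and fix most assignments along the way. Few overloaded vertices then remain undecided, and merging deals with those.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $G$ have maximum degree at most $d$, let $\Delta\ge1$, and suppose $k_i\le\max\{0,(d_i-\Delta)/2\}$ for all $i$. Then some unbiased strategy satisfies*

$$
\operatorname{Var}[\hat\tau]\le\frac{CR^2}{n}\Big(1+\frac d{\Delta^2}\Big).
$$

*Proof.* We may take $d\ge1$. Put $\gamma=200^2$, $\mu=\max\{200,\Delta^2/1000\}$ and $\mu_\ell=d2^{-\ell}$. Let $L\ge0$ be the least integer with $\mu_L\le\mu$. Then

$$
2^L\le1+2000\,d/\Delta^2,\qquad\text{and}\qquad\mu_\ell^2\ge\gamma\ \text{ for }\ell<L. \tag{4}
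$$

*Step 1: thinning.* Start with $S_0=V$ and $x^0=0$, and write $F_\ell=\{j:|x_j^\ell|<1\}$. For $\ell<L$, form $S_{\ell+1}$ by keeping each vertex of $S_\ell$ independently with probability $1/2$. Consider the polytope of vectors $x\in[-1,1]^V$ that agree with $x^\ell$ outside $F_\ell$ and satisfy

$$
x_i=0\quad\text{and}\quad x(N_i)=0\qquad\text{for all }i\in S_{\ell+1}.
$$

By induction it contains $x^\ell$. Let $x^{\ell+1}$ be an extreme point, chosen by a fixed rule. An extreme point has no more fractional coordinates than there are displayed equations. Hence the sets $F_\ell$ decrease, $|F_\ell|\le2|S_\ell|$, and $\mathbb E|F_\ell|\le2n2^{-\ell}$.

*Step 2: loads on undecided vertices.* Let $T_j^\ell=|N_j\cap S_\ell|$, and define

$$
u_\ell=\Big(\mathbb E\sum_{j\in F_\ell}(T_j^\ell-\mu_\ell)_+^4\Big)^{1/4},\qquad v_\ell=n2^{-\ell}\mu_\ell^2 .
$$

We claim that

$$
u_\ell^4\le\gamma v_\ell\qquad(0\le\ell\le L). \tag{5}
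$$

For $T\ge0$ we have $T^2\le3\mu_\ell^2+(T-\mu_\ell)_+^4/\mu_\ell^2$. So (5) at level $\ell$ implies

$$
\mathbb E\sum_{j\in F_\ell}(T_j^\ell)^2\le(6\mu_\ell^2+\gamma)\,n2^{-\ell}. \tag{6}
$$

Since $u_0=0$, the claim holds at level zero. Suppose it holds at $\ell<L$. By (4), the right side of (6) is at most $7v_\ell$. Moreover,

$$
(T_j^{\ell+1}-\mu_{\ell+1})_+\le\tfrac12(T_j^\ell-\mu_\ell)_++\tfrac12\,|2T_j^{\ell+1}-T_j^\ell| .
$$

The first $\ell$ rounds determine $F_\ell$ and $T^\ell$. Given these rounds, $2T_j^{\ell+1}-T_j^\ell$ is a sum of $T_j^\ell$ independent fair signs, so its fourth moment is at most $3(T_j^\ell)^2$. Using $F_{\ell+1}\subseteq F_\ell$ and Minkowski's inequality,

$$
u_{\ell+1}\le\tfrac12\big(\gamma^{1/4}+21^{1/4}\big)v_\ell^{1/4}\le8.2\,v_\ell^{1/4}\le(\gamma v_\ell/8)^{1/4}.
$$

Since $v_{\ell+1}=v_\ell/8$, this proves (5).

*Step 3: merging.* Put $t=2\mu$ if $\mu>200$, and $t=1$ otherwise. Call $j\in F_L$ *heavy* if $T_j^L>t$. Let $J$ be the simple graph on $S_L$ joining two vertices when they have a common heavy neighbor in $G$. Its number of edges $e(J)$ satisfies

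$$
2\,\mathbb Ee(J)\le\mathbb E\sum_{j\text{ heavy}}(T_j^L)^2\le7\gamma\,n2^{-L}. \tag{7}
$$

If $t=1$, the second inequality follows from (6), because $\mu_L^2\le\gamma$. If $t=2\mu$, it follows from (5), because $T>2\mu_L$ implies $T^2\le4(T-\mu_L)^4/\mu_L^2$.

Run the merging process on $J$, obtaining $W'$. Set $W_i=2^LW_i'$ on $S_L$ and $W_i=0$ elsewhere, and let $S$ be the support of $W$. Then $\mathbb EW_i=1$ for every $i\in V$. A heavy vertex has at most one neighbor in $S$, so every vertex of $F_L$ has at most $t$.

*Step 4: assignment.* Apply Proposition 5.1 to $x^L$ and $S$, and multiply the result by an independent fair sign to obtain $\zeta$. For $i\in S$ we have $x^L(N_i)=0$, and therefore $|\zeta(N_i)|\le\Delta$. Indeed, if $t=2\mu$ then $22\sqrt t=22\Delta/\sqrt{500}<\Delta$. If $t=1$, then $\zeta(N_i)$ is an integer of absolute value less than 2.

Each $i\in S$ thus has at least $(d_i-\Delta)/2$ neighbors in either arm, and is exposed to its own. Report

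$$
\hat\tau=\frac2n\sum_iW_i\zeta_i(Y_i(Z)-y_*)=\frac1n\sum_iW_i(a_i-b_i)+\frac1n\sum_iW_i\zeta_i(a_i+b_i).
$$

The first term has mean $\tau$. Because of the final fair sign, the second has mean zero given $W$. So $\hat\tau$ is unbiased and the two terms are uncorrelated.

*Step 5: variance.* The events $i\in S_L$ are independent, each with probability $2^{-L}$. Conditioning on the thinning and using (1) and (7),

$$
\operatorname{Var}\Big[\sum_iW_i(a_i-b_i)\Big]\le2^LnR^2+4^L\cdot4R^2\,\mathbb Ee(J)\le(1+14\gamma)2^LnR^2 .
$$

Since $x^L$ vanishes on $S$, Propositions 5.1 and 3.1 give

$$
\mathbb E\Big(\sum_iW_i\zeta_i(a_i+b_i)\Big)^2\le484R^2\sum_i\mathbb EW_i^2=484R^2\,4^L\,\mathbb E\big[|S_L|+2e(J)\big].
$$

By (7) this is at most $484(1+7\gamma)2^LnR^2$. Add the two bounds, divide by $n^2$, and apply (4). ∎

### 5.3 A matching lower bound

We construct graphs on which every assignment leaves many groups of vertices with unbalanced neighborhoods. The construction uses the small-ball method of [18]. The final step, which places independent signs on unobserved groups of responses, is the packing argument of [5].

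**Proposition 5.3.** *On every graph, every strategy has worst-case mean squared error at least $R^2/(4n)$. Moreover, there is an absolute constant $\Lambda$ such that the following holds. Let $\Delta\ge2$ be even, let $s\ge1$ be odd, put $d=8\Lambda\Delta^2s$, and let $4d$ divide $n$. There is a $d$-regular graph on $n$ vertices, with $\kappa\le4$, on which every strategy for the threshold $k=(d-\Delta)/2$ has worst-case mean squared error at least*

$$
\frac{R^2s}{1152\,n}=\Omega\Big(\frac{R^2d}{\Delta^2n}\Big).
$$

*Proof.* For the first claim, let all $a_i,b_i$ be independent and uniform on $\{\pm R/2\}$, and let unexposed vertices respond $y_*$. At least $n$ of these variables are unobserved. Each contributes $R^2/(4n^2)$ to the posterior variance of $\tau$.

For the second claim, put $r=16\Delta^2$ and let $T$ be a uniformly random subset of $\{1,\dots,r\}$ of size $r/2$. Fix $x\in\mathbb Z^r$ with all entries odd. Write $x=\bar x\vec1+x'$ with $x'\perp\vec1$, and let $X=x'(T)$. Then $X$ is symmetric and $\mathbb EX^2=\frac{r}{4(r-1)}\|x'\|^2$.

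Convex functions of a sample sum have no larger mean without replacement than with replacement [19, Theorem 4]. Hence $\mathbb EX^4\le\frac54\|x'\|^4\le20(\mathbb EX^2)^2$. Since $x(T)=r\bar x/2+X$, it follows that

$$
\mathbb E\,x(T)^2\ge\|x\|^2/4\ge4\Delta^2,\qquad\mathbb E\,x(T)^4\le20\big(\mathbb E\,x(T)^2\big)^2 .
$$

The Paley–Zygmund inequality gives $\Pr(|x(T)|>\Delta)\ge9/320>1/36$.

For a class of VC dimension $v$, the expected largest deviation between probabilities and their frequencies in $N$ independent samples is $O(\sqrt{v/N})$ [20, Section 8.3]. Halfspaces in $\mathbb R^r$ have VC dimension $r+1$. So for a sufficiently large odd constant $\Lambda$, there is a list of $\Lambda r/2$ sets of size $r/2$ whose indicator vectors approximate every halfspace probability to within $1/144$. For every $x$ with odd entries, a fraction at least $1/36-2/144=1/72$ of the list then satisfies $|x(T)|>\Delta$. That is at least $\Lambda r/144$ sets.

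Append the complements of these sets to the list. Create $r$ *column groups* of $\Lambda s$ vertices each. For each of the $\Lambda r$ listed sets $T$, create a *row group* of $s$ vertices, joined completely to the column groups indexed by $T$. Every vertex has degree $\Lambda rs/2=d$. There are $2\Lambda rs=4d$ vertices, so the growth constant is at most 4. Let $G$ consist of $n/(4d)$ disjoint copies.

Fix any assignment and any copy, and let $x_j$ be the sum of the signs in column group $j$. It is odd because $\Lambda s$ is odd. If $|x(T)|>\Delta$, then one arm contains fewer than $k$ of the common neighbors of the row group of $T$. No vertex of that group is exposed to that arm. Over all copies, this occurs for at least $n/(288s)$ row groups.

Now give each row group one centered response per arm, independent and uniform on $\{\pm R/2\}$. Let column vertices and unexposed vertices respond $y_*$. Under any assignment, at least $n/(288s)$ of these variables are unobserved. Each contributes $(sR/2n)^2$ to the posterior variance of $\tau$, which gives the bound. ∎

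For each even $\Delta$, consecutive degrees in this construction differ by a factor of at most three. For $d<8\Lambda\Delta^2$, the bound $R^2/(4n)$ already matches Theorem 5.2.

## 6. Conclusion

The optimal worst-case variance for unbiased estimation under full exposure on regular restricted-growth graphs is $R^2\kappa(d+1)/n$, over the range of Theorem 4.3. It is attained by one pass of weight merging over the two-hop graph. Below the majority threshold the growth condition is unnecessary, and the dependence on the degree falls from linear to constant across a window of width about $\sqrt d$.

Our optimality statements are worst-case over classes of graphs, and a particular graph may admit a better design. For thresholds between one half and nearly full exposure, Theorem 4.3(a) applies and cliques show that it is within a factor $\kappa$ of optimal, but we have not determined the dependence on $\kappa$ there. The constants in Section 5 are large, and we have not given an efficient sampler for that design. A practical version of it, and a central limit theorem for the merged weights, are natural next steps.
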